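# Keyed Analog Layers for Robust Gaussian Joint Source-Channel Coding: The Square-Law Energy to Within 0.31 Percent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit-variance i.i.d. Gaussian source is sent over a Gaussian channel whose noise variance $N$ is unknown to the transmitter. Bandwidth and blocklength are unrestricted, and the square-law profile asks for distortion $1/(1+\alpha/N^2)$ at every $N$. Baniasadi and Tuncel placed the minimum energy per source symbol between $0.9057\sqrt\alpha$ and $2.3203\sqrt\alpha$, and Lev and Khina later lowered the upper bound. We show that it lies between $\frac{\pi}{2}\sqrt\alpha\approx1.5708\sqrt\alpha$ and $1.5756\sqrt\alpha$. Our scheme combines products of source symbols with *keyed* layers, in which a quantization index chooses the slot that carries an uncoded copy of the source. Without the keyed layers, our achievability condition cannot give a constant below $1.5769$.

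*Index Terms*: Distortion-noise profile, energy-distortion tradeoff, hybrid digital-analog coding, joint source-channel coding, Wyner-Ziv coding.

## I. INTRODUCTION

A transmitter that knows the noise variance $N$ can deliver a unit-variance Gaussian source with distortion $\exp(-E/N)$, where $E$ is its energy per source symbol. If only the receiver knows $N$, one signal has to serve all noise levels. Köken and Tuncel [1] formulated this problem by prescribing a distortion $\mathcal D(N)$ for every $N$ and asking for the least energy that meets the whole prescription.

Uncoded transmission is optimal when $1/\mathcal D$ is linear in $1/N$, and exponential growth needs infinite energy [1]. The square law $1/\mathcal D(N)=1+\alpha/N^2$ is the basic case in between. Its minimum energy is $c^*\sqrt\alpha$ for a constant $c^*$. The bounds on $c^*$ in [1] were tightened by Baniasadi and Tuncel [2], and the upper bound again by Lev and Khina [3]. A gap of roughly a factor of two remained.

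In this paper we prove
$$\pi/2\le c^*\le 1.5756 .$$

The main contribution is the scheme behind the upper bound. It starts with an analog layer made of products of source symbols. By our analysis, such a layer can meet the square law only by overshooting it on very noisy channels. We therefore remove part of its linear component and send that part in slots chosen by quantization indices. Once the receiver has a rough estimate of the source, it finds the occupied slot by correlation and obtains both the analog signal and the index. The surplus energy thus carries digital information. We also prove that the analog layer alone cannot satisfy our achievability condition with a constant below $1.5769$.

Several ingredients come from earlier work.

- Products of symbols as channel inputs go back to Sourlas [6]. Random polynomial encoders of real signals were studied by Fyodorov [7], and our recursion for them is the one familiar from spiked tensor estimation [8].
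- Sanghavi [9] chose degree distributions against a recovery curve, and bounded them by duality, for rateless erasure codes.
- The keyed layers are a form of hybrid coding [10]. They use Wyner-Ziv decoding [11] and the likelihood encoder [12].
- The converse rests on a concavity theorem of Payaró and Palomar [13]. It is similar in spirit to the area theorems of coding theory [14], [15].

Section II fixes the notation and Section III recalls the earlier bounds. Section IV proves the new bounds, and Section V concludes.

## II. NOTATION AND PRELIMINARIES

The source $X^n$ is i.i.d. $\mathcal N(0,1)$. An encoder maps it to $U^m\in\mathbb R^m$, and the receiver sees $U^m$ in i.i.d. Gaussian noise of variance $N$. There is no feedback. Following [1], we call $Q=1/N$ the *quality* and $\mathcal F(Q)=1/\mathcal D(1/Q)$ the *fidelity-quality profile*. Logarithms are natural.

For a given encoder, $D(Q)$ is the minimum mean-square error (MMSE) per source symbol at quality $Q$. It is nonincreasing in $Q$, since the receiver can add noise.

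**Definition 1** ([1], [2]). The pair $(\mathcal F,E)$ is *achievable* if for every $\epsilon>0$ there are $m$, $n$ and a deterministic encoder with
$$\tfrac1n\mathbb E\|U^m\|^2\le E+\epsilon,\qquad D(Q)\le \frac1{\mathcal F(Q)}+\epsilon\quad\text{for all }Q>0 .$$
The infimum of such $E$ is $E_{\min}(\mathcal F)$.

Rescaling the channel input shows that $E_{\min}(1+\alpha Q^2)=c^*\sqrt\alpha$, where $c^*=E_{\min}(1+Q^2)$. We therefore take $\alpha=1$ in all proofs. We write
$$q(Q)=1-\frac1{\mathcal F(Q)} .$$
For the square law, $q(Q)=Q^2/(1+Q^2)$, with inverse $g(q)=\sqrt{q/(1-q)}$.

## III. PREVIOUS WORK

### A. Lower Bounds

The converses in [1] and [2] specialize the broadcast outer bounds of Reznic, Feder and Zamir [4] and of Tian, Diggavi and Shamai [5] to unlimited bandwidth. One choice of parameters gives $c^*\ge0.4507$ in [1]. A numerical optimization over two noise levels gives $c^*\ge0.9057$ in [2].

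### B. Upper Bounds

The scheme of [1] sends the source uncoded and adds Wyner-Ziv refinements, giving $c^*\le3.1846$. In [2] the successive quantization errors are also sent uncoded, giving $c^*\le2.3203$.

Lev and Khina [3] improve on this with modulo-lattice layers, and further with analog pulse position modulation. Their constants are about $2.17$ and $1.96$, respectively. These two figures are quoted from memory, and no proof below uses them.

## IV. MAIN RESULTS

### A. Lower Bound for $E_{\min}(\mathcal F)$

We use the following published result.

**Lemma 1** (Payaró and Palomar [13]). Let $Z$ be a random vector with finite second moments, and let the $W_i$ be independent standard Gaussians, independent of $Z$. Then $I\big(Z;(\sqrt{\lambda_i}Z_i+W_i)_i\big)$ is a concave function of the positive vector $(\lambda_i)_i$.

**Theorem 1.** For every continuous nondecreasing profile $\mathcal F\ge1$,
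$$E_{\min}(\mathcal F)\ge\int_0^\infty\Big(\log\mathcal F(Q)-1+\frac1{\mathcal F(Q)}\Big)\frac{dQ}{Q^2}. \tag{1}$$
In particular, $E_{\min}(1+\alpha Q^2)\ge\frac\pi2\sqrt\alpha$.

*Proof.* Take an encoder as in Definition 1. With independent standard Gaussian vectors $W$ and $W'$, put
$$\Phi(u,s)=\tfrac2n I\big(X^n;\sqrt u\,U^m+W,\ \sqrt s\,X^n+W'\big).$$

An additional observation $\sqrt\tau\,V+W''$ of a function $V$ of the source adds at most $\tau/2$ times the current MMSE of $V$ to the mutual information. Hence $\Phi$ is Lipschitz on $[0,\infty)^2$, and
$$\Phi(u,0)\le u(E+\epsilon),\qquad \Phi(u,s)\le\Phi(u,0)+sD(u).$$
Also $\Phi(0,s)=\log(1+s)$. By Lemma 1 with $Z=(U^m,X^n)$ and continuity, $\Phi$ is concave on $[0,\infty)^2$.

Let $0<u<v$ and $\theta=1-u/v$. Since $(u,\theta s)=(1-\theta)(v,0)+\theta(0,s)$,
$$\Phi(u,0)+\theta sD(u)\ge(1-\theta)\Phi(v,0)+\theta\log(1+s).$$
Dividing by $u$ gives
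$$\frac{\Phi(u,0)}u-\frac{\Phi(v,0)}v\ge\Big(\frac1u-\frac1v\Big)\big(\log(1+s)-sD(u)\big). \tag{2}$$

Fix $0<Q_1<\dots<Q_L$. Apply (2) with $u=Q_i$, $v=Q_{i+1}$ and $s=\mathcal F(Q_i)-1$, sum over $i$, and let $\epsilon\to0$. This yields
$$E\ge\sum_{i<L}\Big(\frac1{Q_i}-\frac1{Q_{i+1}}\Big)\Big(\log\mathcal F(Q_i)-1+\frac1{\mathcal F(Q_i)}\Big).$$
Refining and extending the grid proves (1). For the square law, the integral equals
$$\int_0^\infty\frac{\log(1+Q^2)}{Q^2}\,dQ-\int_0^\infty\frac{dQ}{1+Q^2}=\pi-\frac\pi2 .\qquad\blacksquare$$

### B. Upper Bound for $E_{\min}(\mathcal F)$

The scheme has one polynomial layer and finitely many keyed layers, all in disjoint channel uses. We analyze the two kinds of layer, combine them for a general profile, and then choose parameters for the square law.

#### 1) The polynomial layer

Let $h(q)=\sum_{k=0}^{K-1}h_kq^k$ have nonnegative coefficients. A *side observation of precision $\sigma$* is the source multiplied by $\sqrt\sigma$, plus independent standard Gaussian noise. We call a fidelity $f\ge1$ *reachable at $(Q,\sigma)$* if
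$$1+\sigma+Q\,h(1-1/u)>u\qquad\text{for all }u\in[1,f]. \tag{3}$$

**Lemma 2.** Consider finitely many triples $(Q,\sigma,f)$, each with $f$ reachable at $(Q,\sigma)$. There is one encoder, of some blocklength $n_0$ and with energy $\int_0^1h$ per symbol, that has the following property for every triple. Given its output at quality $Q$ and a side observation of precision $\sigma$, the MMSE per symbol is less than $1/f$.

*Proof.* Let $d$ be an integer and let $n_0$ be a multiple of $K!$. For each $k\le K$, choose $d+1$ partitions of $\{1,\dots,n_0\}$ into sets of size $k$. For every such set $e$, transmit
$$\kappa_k\prod_{j\in e}X_j,\qquad \kappa_k^2=\frac{h_{k-1}}{d+1},$$
and let $Y_e$ be the channel output. The energy per symbol is $\sum_kh_{k-1}/k=\int_0^1h$.

We first study a tree $T_s$. The tree $T_0$ is a single variable. The root of $T_s$ belongs to $d$ sets of each size $k$, and the other members of these sets are the roots of disjoint copies of $T_{s-1}$. Every variable has its side observation.

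Let $m_s$ be the conditional mean of the root $X$ given all observations in $T_s$. Put $p_s=\mathbb E m_s^2=\mathbb E Xm_s$, which is nondecreasing in $s$. By the Cauchy-Schwarz and Jensen inequalities, $\mathbb E X^2m_s^2\le\mathbb EX^4=3$.

Write $p=p_{s-1}$. For a set $e$ of size $k$ containing the root, multiply $Y_e$ by the $T_{s-1}$-estimates of the other $k-1$ members. The product equals
$$\kappa_kp^{k-1}X+\zeta_e,\qquad \mathbb E[\zeta_e\mid X]=0,\qquad \mathbb E\zeta_e^2\le3^{k-1}\kappa_k^2+p^{k-1}/Q .$$
Given $X$, the $\zeta_e$ and the noise in the root's side observation are independent. The best linear combination of these statistics therefore shows that
$$\frac1{1-p_s}\ge1+\sigma+\sum_{k:\,\kappa_k>0}\frac{d\,\kappa_k^2\,p^{2k-2}}{3^{k-1}\kappa_k^2+p^{k-1}/Q}\ge1+\sigma+Qh(p)-O(1/d).$$
The last step uses $y^2/(y+z)\ge y-z$ and is uniform in $p\in[0,1]$.

By compactness, (3) holds with some margin $\gamma>0$. For large $d$, the quantity $1/(1-p_s)$ thus grows by at least $\gamma/2$ per step until it exceeds $f$. Fix $d$ and $s$ so that it exceeds $f$ for all the triples.

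Now draw the partitions independently and uniformly. The depth-$s$ neighborhood of a given variable contains a cycle with probability $O(1/n_0)$. For some choice of partitions, therefore, all but $O(1)$ variables are roots of copies of $T_s$. The remaining variables have MMSE at most $1$, so a large $n_0$ completes the proof. $\blacksquare$

#### 2) The keyed layers

Keyed layer $l$ has an energy $e_l>0$ and a precision $b_l>0$. Its quantizer produces an index $J_l$, the *key*, whose codeword behaves like $X^n$ plus Gaussian noise of variance $1/b_l$. The layer has one slot of $n$ channel uses for every possible key. It sends $\sqrt{e_l}\,X^n$ in slot $J_l$ and zero in the others.

No separate energy is spent on the key. After finding the first $l$ keys, the receiver has the equivalent of a side observation of precision
$$\sigma_l(Q)=\sum_{j\le l}(b_j+Qe_j).$$
Empty layers, with $e_l=b_l=0$, are allowed and are simply skipped.

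**Lemma 3.** Fix $h$, the layers $1,\dots,L$, and finitely many qualities. Suppose that for each of these qualities $Q$ there are $k\le L$ and $f_0,\dots,f_k$ such that:

- $f_l$ is reachable at $(Q,\sigma_l(Q))$ for $0\le l\le k$;
- every nonempty layer $l\le k$ satisfies
$$\log\Big(1+\frac{b_l}{f_{l-1}}\Big)<Qe_l\Big(1-\frac1{f_{l-1}}\Big). \tag{4}$$

Then one deterministic encoder with energy $\int_0^1h+\sum_le_l$ has $D(Q)<1/f_k$ at each of these qualities.

*Proof.* Take the encoder of Lemma 2 for all the triples $(Q,\sigma_l(Q),f_l)$. Apply it to $r$ independent blocks, so that $n=rn_0$, and let $r\to\infty$. Let $\gamma>0$ be small.

*Encoding.* Put $\rho_l=\frac12\log(1+b_l)$. Codebook $l$ consists of $\nu_l=\lceil e^{n(\rho_l+\gamma)}\rceil$ independent words $Z_l(j)$ with density $\pi_l=\mathcal N(0,(1+1/b_l)\mathbf I)$. Let
$$w_l(z)=\frac{\mathcal N(z;X^n,\mathbf I/b_l)}{\pi_l(z)},$$
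where $\mathcal N(z;\cdot,\cdot)$ is the Gaussian density. Independently for each $l$, the encoder chooses $J_l=j$ with probability proportional to $w_l(Z_l(j))$.

*An ideal model.* In the ideal model, $J_l$ is uniform and $Z_l(J_l)$ is $X^n$ plus independent noise of variance $1/b_l$. The other words are independent with density $\pi_l$. The total variation distance between the actual and ideal models is at most
$$\frac12\sum_l\mathbb E\Big|\frac1{\nu_l}\sum_jw_l(Z_l(j))-1\Big|,$$
where the expectation is over independent words with density $\pi_l$.

Split $w_l$ at the level $\nu_le^{-n\gamma/2}$ and apply a variance bound to the lower part. The $l$th expectation is then at most
$$e^{-n\gamma/4}+2\,\mathbb P_{\rm ideal}\big\{w_l(Z_l(J_l))>\nu_le^{-n\gamma/2}\big\}.$$
This tends to zero, because $\frac1n\log w_l(Z_l(J_l))\to\rho_l$ in probability in the ideal model. We may therefore compute error probabilities in that model.

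*Decoding.* Let $m_l$ be the conditional mean of $X^n$ given the polynomial layer's output and the true codewords and slots of layers $1,\dots,l$. It is computed block by block. By Lemma 2, its distortion $D_l$ is less than $1/f_l$.

Suppose the first $l-1$ keys are known, and write $m=m_{l-1}$ and $D=D_{l-1}$. Let $Y_l(j)$ be the output in slot $j$. Give candidate $j$ the score
$$S(j)=\log\frac{\mathcal N\big(Z_l(j);m,(D+1/b_l)\mathbf I\big)}{\pi_l(Z_l(j))}+Q\Big(\sqrt{e_l}\,\langle Y_l(j),m\rangle-\frac{e_l}2\|m\|^2\Big).$$

For a wrong candidate, $Z_l(j)$, $Y_l(j)$ and $m$ are independent, and $Y_l(j)$ is pure noise. Hence $\mathbb Ee^{S(j)}=1$. By Markov's inequality and the union bound, some wrong score exceeds $n(\rho_l+2\gamma)$ with probability at most $2e^{-n\gamma}$.

For the true key, the law of large numbers over the blocks gives
$$\frac{S(J_l)}n\to\rho_l-\frac12\log(1+b_lD)+\frac12Qe_l(1-D).$$
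By (4) and $D<1/f_{l-1}$, this limit exceeds $\rho_l+3\gamma$ when $\gamma$ is small. The highest score therefore identifies $J_l$ with probability tending to one.

After $k$ keys, the receiver outputs its version of $m_k$, or zero if that vector has squared norm above $2n$. The squared error per symbol converges to $D_k$ in probability, in the actual model as well. Its second moment is bounded uniformly in $n$, whatever the codebooks are.

*Removing the randomness.* Realize the encoder's random choices with auxiliary uniform variables. Fix these variables and the codebooks so that the probabilities of an error above $D_k+\gamma$, summed over the finitely many qualities, tend to zero. By Cauchy-Schwarz, the expected distortion is at most $D_k+\gamma+o(1)$. This is less than $1/f_k$ for small $\gamma$. The energy does not depend on the keys. $\blacksquare$

#### 3) An achievability condition

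We now let the keyed layers become thin. Below, $A(Q)$ is the keyed energy that is unlocked by quality $Q$, and $B(Q)$ is the total precision of the corresponding keys.

**Theorem 2.** Let $\mathcal F$ be continuous, strictly increasing and unbounded, with $\mathcal F(0)=1$. Let $h$ be a power series with nonnegative coefficients and $\int_0^1h<\infty$. Let $A$ be bounded, continuous and nondecreasing, with $A(0)=0$, and put
$$B(Q)=\int_0^Qu\,(\mathcal F(u)-1)\,dA(u).$$
If
$$1+B(Q)+Q\big[A(Q)+h(q(Q))\big]\ge\mathcal F(Q)\qquad\text{for all }Q>0, \tag{5}$$
then $E_{\min}(\mathcal F)\le A(\infty)+\int_0^1h$.

*Proof.* Given $\epsilon>0$, choose $T$ with $1/\mathcal F(T)<\epsilon$. For the polynomial layer use $\tilde h$, a truncation of $h$ plus the constant $\epsilon$. Truncate late enough that $\tilde h\ge h+2\epsilon/3$ on $[0,q(T)]$.

Choose a grid $0=Q_0<\dots<Q_L=T$ and set
$$e_l=A(Q_l)-A(Q_{l-1}),\qquad b_l=Q_l(\mathcal F(Q_l)-1)e_l .$$
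Make the grid so fine that $e_l\le\epsilon/(3\mathcal F(T))$ and that $1/\mathcal F$ changes by less than $\epsilon$ between neighbors.

Let $1\le l\le i\le L$ and $\tau\in[0,Q_l]$. We have $\sum_{j\le l}b_j\ge B(Q_l)$ and $b_l+Q_ie_l\le Q_i\epsilon/3$. Hence
$$\sigma_{l-1}(Q_i)\ge B(\tau)+Q_iA(\tau)-Q_i\epsilon/3 .$$
Together with (5) and $Q_i\ge\tau$, this gives
$$1+\sigma_{l-1}(Q_i)+Q_i\tilde h(q(\tau))\ge\mathcal F(\tau)+Q_i\epsilon/3 .$$
So $f_{l-1}:=\mathcal F(Q_l)$ is reachable at $(Q_i,\sigma_{l-1}(Q_i))$. For a nonempty layer, (4) also holds, because
$$\log\Big(1+\frac{b_l}{f_{l-1}}\Big)<\frac{b_l}{f_{l-1}}=Q_le_l\Big(1-\frac1{f_{l-1}}\Big)\le Q_ie_l\Big(1-\frac1{f_{l-1}}\Big).$$

Lemma 3, with $k=i-1$ at quality $Q_i$, gives one encoder with $D(Q_i)<1/\mathcal F(Q_i)$ for all $i\ge1$. Since $D$ is nonincreasing and at most $1$, we get $D(Q)\le1/\mathcal F(Q)+\epsilon$ for every $Q>0$. The energy is at most $A(\infty)+\int_0^1h+\epsilon$. $\blacksquare$

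#### 4) The square law

**Theorem 3.** For every $\alpha>0$,
$$E_{\min}(1+\alpha Q^2)\le1.5756\sqrt\alpha .$$

*Proof.* We construct a series $a(q)$ that would meet the profile if keys of total precision $\delta$ were available. We then obtain these keys from its constant term.

*Step 1: the series.* Let
$$\delta=0.00176,\qquad \psi(q)=(1+\delta)\sqrt q-\frac\delta{\sqrt q},$$
$$\omega(q)=(q-0.24)(q-0.68)(q-0.96).$$
Let $G$ be the polynomial of degree at most five that agrees with $\psi$ in value and first derivative at the three zeros of $\omega$. Define
$$M(q)=1.227+1.677q+1.050q^2+0.370q^3-0.032q^4-0.095q^5,$$
$$P=G+\omega^2M,\qquad a(q)=\frac{P(q)}{\sqrt{1-q}}=\sum_{k\ge0}a_kq^k .$$
These definitions are exact. Table I lists the resulting coefficients.

**TABLE I.** Coefficients of $G$, $P$ and $a$, rounded to six decimals.

| $k$ | $G_k$ | $P_k$ | $a_k$ |
|---|---|---|---|
| 0 | 0.161616 | 0.191734 | 0.191734 |
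| 1 | 1.789785 | 1.428636 | 1.524503 |
| 2 | −2.327746 | −0.785516 | 0.000702 |
| 3 | 2.520893 | −0.202228 | 0.000670 |
| 4 | −1.529163 | −0.102023 | 0.001171 |
| 5 | 0.384645 | 1.378996 | 1.444503 |
| 6 | | −0.764389 | 0.003696 |
| 7 | | −0.212990 | 0.003893 |
| 8 | | −0.117729 | 0.002115 |
| 9 | | −0.044264 | 0.036045 |
| 10 | | 0.325200 | 0.401827 |
| 11 | | −0.095000 | 0.356136 |

All $a_k$ are positive. For $k\le11$ this is shown in the table. For $k\ge12$, write $a_k=\sum_jP_j\beta_{k-j}$ with $\beta_k=\binom{2k}k4^{-k}$. The ratio $\beta_{k-j}/\beta_k$ is at least $1$ and is nonincreasing in $k$. Therefore
$$\frac{a_k}{\beta_k}\ge\sum_{P_j>0}P_j-\sum_{P_j<0}|P_j|\frac{\beta_{12-j}}{\beta_{12}}>3.32-3.20>0 .$$

Since $\psi^{(6)}<0$ on $(0,\infty)$, the Hermite remainder formula gives $G\ge\psi$ there. Also $M>0$ on $[0,1]$. Hence $P\ge\psi$ on $(0,1)$, with double contact at $0.24$. For $q=q(Q)$ we have $\psi(q)/\sqrt{1-q}=Q-\delta/Q$. Thus
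$$\delta+Q\,a(q(Q))\ge Q^2\qquad\text{for all }Q>0. \tag{6}$$
The two sides agree in value and derivative at $Q_*=\sqrt{6/19}$, where $q(Q_*)=0.24$.

The integral of $a$ is
$$\int_0^1a=\sum_{j=0}^{11}\frac{2P_j}{(2j+1)\beta_j}=1.57558\ldots<1.5756. \tag{7}$$

*Step 2: the schedule.* Put $y(Q)=Q^2-Q\,[a(q(Q))-a_0]$. The double contact in (6) means that
$$y(Q_*)=a_0Q_*+\delta,\qquad y'(Q_*)=a_0. \tag{8}$$
Define
$$R(q)=\frac{2(1-\sqrt{1-q})}{\sqrt q}-\sum_{k\ge1}a_k\Big(q^k-\frac{2k}{2k+3}q^{k+1}\Big),\qquad R(0)=0 .$$
With $q=q(Q)$, one has $\frac d{dQ}(Qq^k)=q^k+2kq^k(1-q)$. Termwise differentiation then gives
$$R(q)+2qR'(q)=y'(Q). \tag{9}$$

We claim that $R$ is increasing on $[0,0.24]$ and that $R_*:=R(0.24)<a_0$. Every term of the sum in $R$ is positive. Keeping only $k\le5$ gives
$$R_*<0.19172<a_0 .$$
By (8) and (9), it follows that $R'(0.24)>0$. It remains to show that $R$ is concave on $(0,0.24]$.

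- The first term of $R$ is $\chi(q)=q^{1/2}+\frac14q^{3/2}+\cdots$, with positive coefficients. So $q^{3/2}\chi''(q)$ is increasing, and $\chi''(q)\le\chi''(0.24)<-1.39$ on the interval.
- The term $k=1$ contributes $0.8a_1<1.22$ to $R''$.
- For $k\ge2$, the second derivative of $q^k-\frac{2k}{2k+3}q^{k+1}$ is at least $kq^{k-2}(k-1-kq)\ge0$. These terms contribute nonpositive amounts.

Hence $R''<0$, and the claim follows.

*Step 3: verification of (5).* Take
$$A(Q)=R\big(\min\{q(Q),0.24\}\big),\qquad h=a-R_* .$$
By Steps 1 and 2, these satisfy the regularity and sign assumptions of Theorem 2. Here $B(Q)=\int_0^Qu^3\,dA(u)$.

For $Q\le Q_*$, equation (9) gives
$$(QA+B)'=A+Q(1+Q^2)A'=R+2qR'=y' .$$
Both $QA+B$ and $y$ vanish at zero, so they are equal. Consequently
$$B+Q(A+h)=Q^2+Q(a_0-R_*)\ge Q^2 .$$

For $Q\ge Q_*$, we have $A+h=a$. By (8),
$$B=y(Q_*)-Q_*R_*=\delta+Q_*(a_0-R_*)\ge\delta ,$$
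so (5) follows from (6).

The energy is $R_*+\int_0^1h=\int_0^1a$, and (7) completes the proof. $\blacksquare$

*Remark.* Lemmas 2 and 3 use only the mean, variance and fourth moment of the source. With $3$ replaced by $\mathbb EX^4$ in Lemma 2, Theorems 2 and 3 hold for every i.i.d. source with zero mean, unit variance and finite fourth moment.

### C. What the Keys Contribute

Without keys, that is, with $A\equiv0$, condition (5) for the square law reads $h\ge g$. Although $\int_0^1g=\pi/2$, the function $g$ is strictly concave on $(0,\frac14)$, while $h$ is convex. The next theorem bounds the resulting loss for all admissible $h$.

We state it under a weaker hypothesis. Put
$$\xi(q)=\int_0^qh,\qquad \varphi(q)=-q-\log(1-q).$$
The stationary points of $\xi-\varphi/Q$ are the fixed points of the recursion in Lemma 2 with $\sigma=0$. In spiked tensor models, optimal estimation is governed by the global maximizer of a potential of this kind [8]. We do not prove such a formula for our layer, but we show that using the global maximizer would not help.

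**Theorem 4.** Let $h$ be a power series with nonnegative coefficients and $\int_0^1h<\infty$. Suppose that for every $Q>0$, some maximizer $p(Q)$ of $\xi-\varphi/Q$ on $[0,1)$ satisfies $p(Q)\ge Q^2/(1+Q^2)$. Then
$$\int_0^1h>1.5769 .$$
In particular, this bound holds whenever (5) is satisfied for $\mathcal F=1+Q^2$ with $A\equiv0$.

*Proof.* Note that $\varphi'=g^2$. If $h\ge g$, then $\xi-\varphi/Q$ is strictly increasing on $[0,q(Q)]$. The last assertion therefore follows from the first.

Let
$$\xi_0(q)=\int_0^qg=\arcsin\sqrt q-\sqrt{q(1-q)},\qquad \Delta=\xi(1)-\pi/2 .$$
Let $\Lambda(Q)$ and $\Lambda_0(Q)$ be the maxima of $\xi-\varphi/Q$ and $\xi_0-\varphi/Q$. The second maximum is attained at $q(Q)$.

Both maxima are convex in $1/Q$. Their derivatives in $Q$ are, almost everywhere, $\varphi(p(Q))/Q^2$ and $\varphi(q(Q))/Q^2$. So $\Lambda-\Lambda_0$ is nondecreasing. Moreover, $0\le\Lambda\le\xi(1)$, $\Lambda_0(0+)=0$ and $\Lambda_0(\infty)=\pi/2$. It follows that $0\le\Lambda-\Lambda_0\le\Delta$. Taking $Q=g(q)$ yields
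$$\xi(q)-\xi_0(q)\le\Delta\qquad(0<q<1). \tag{10}$$

*Case 1: $h\ge g$ at both $0.217$ and $0.60438$.* For every integer $k\ge0$,
$$0.6567\,(0.31)^k+0.3433\,(0.8634)^k\le\frac1{k+1}.$$
This is checked directly for $k\le6$. It follows by induction for larger $k$, since $0.8634<7/8$. Applying it to each monomial of $h$ gives
$$\xi(0.7)\ge0.7\,\big[0.6567\,g(0.217)+0.3433\,g(0.60438)\big]>0.53902 .$$
As $\xi_0(0.7)<0.53290$, inequality (10) gives $\Delta>0.00612$.

*Case 2: $h(q_0)<g(q_0)$ at one of these two points $q_0$.* Put $Q=g(q_0)$ and $p=p(Q)$. Stationarity gives $h(p)=g(p)^2/Q$, so $p>q_0$. The tangent to the convex function $g^2/Q$ at $q_0$ is
$$\ell(q)=g(q_0)+2g'(q_0)(q-q_0).$$
Since $h$ is convex, $h(q_0)<\ell(q_0)$ and $h(p)\ge\ell(p)$, we have $h\ge\ell$ on $[p,1)$. The inequality $\Lambda(Q)\ge\Lambda_0(Q)$ says that
$$\xi(p)\ge\xi_0(q_0)+\int_{q_0}^p g^2/Q .$$
On $[q_0,1)$ we also have $g^2/Q\ge\max\{\ell,g\}$. Applying (10) at $\max\{p,q_0+0.15\}$ therefore gives
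$$\Delta\ge\int_{q_0}^{q_0+0.15}(\ell-g).$$
The integral exceeds $0.017$ for $q_0=0.217$ and $0.023$ for $q_0=0.60438$.

In both cases, $\xi(1)>\pi/2+0.00612>1.5769$. $\blacksquare$

Table II compares the bounds. The keys remove more than a fifth of the distance between $\pi/2$ and any constant that Theorem 2 can give without them.

**TABLE II.** Bounds on $c^*=E_{\min}(1+\alpha Q^2)/\sqrt\alpha$.

| | Lower bound | Upper bound |
|---|---|---|
| Köken and Tuncel [1] | 0.4507 | 3.1846 |
| Baniasadi and Tuncel [2] | 0.9057 | 2.3203 |
| Lev and Khina [3] | – | about 1.96 (see Section III) |
| Theorems 1 and 3 | $\pi/2=1.5707\ldots$ | **1.5756** |

## V. CONCLUSIONS AND FUTURE WORK

For a Gaussian source with unrestricted bandwidth and blocklength, we have bounded the minimum energy of the square-law profile to within $0.31$ percent. The upper bound uses the position of an analog signal to convey a quantization index. This gives a constant that our condition cannot reach with the polynomial layer alone.

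The exact value of $c^*$ remains open. We keyed only the linear part of the code, and keying products of higher degree may lower the upper bound a little further. On the converse side, Theorem 1 does not capture the convexity obstruction behind Theorem 4. A quantitative version of that obstruction for arbitrary encoders is the natural next step.

## REFERENCES

[1] E. Köken and E. Tuncel, "On minimum energy for robust Gaussian joint source-channel coding with a distortion-noise profile," *Proc. IEEE ISIT*, 2017.

[2] M. Baniasadi and E. Tuncel, "Minimum energy analysis for robust Gaussian joint source-channel coding with a square-law profile," *Proc. ISITA*, 2020; arXiv:1908.01463.

[3] O. Lev and A. Khina, "Universal joint source-channel coding under an input energy constraint," arXiv:2109.02337.

[4] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, 2006.

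[5] C. Tian, S. Diggavi, and S. Shamai, "Approximate characterizations for the Gaussian source broadcast distortion region," *IEEE Trans. Inf. Theory*, 2011.

[6] N. Sourlas, "Spin-glass models as error-correcting codes," *Nature*, 1989.

[7] Y. V. Fyodorov, "A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise," *J. Stat. Phys.*, 2019; arXiv:1805.06982.

[8] T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborová, "Statistical and computational phase transitions in spiked tensor estimation," arXiv:1701.08010.

[9] S. Sanghavi, "Intermediate performance of rateless codes," arXiv:cs/0612075.

[10] P. Minero, S. H. Lim, and Y.-H. Kim, "A unified approach to hybrid coding," *IEEE Trans. Inf. Theory*, 2015.

[11] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

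[12] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, 2016.

[13] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009; arXiv:0903.1945.

[14] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

[15] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263.
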